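# What must a supplier know to combat misreporting? Indecomposable markets in dynamic supply chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a supplier can achieve against a misreporting manufacturer when it knows neither the law of the market potential nor that of the demand noise. Demand is linear, and the potentials and the additive noise are bounded and IID. The manufacturer reports strategically over a long horizon, but sets the slot-optimal selling price. The supplier commits to a policy whose margins are capped, at no less than 6/5 of the largest full-information margin. We show that the only asymptotic obstruction is that the manufacturer can pass off an independent summand of the potential as noise. It arises only in markets that never fall below the cap. For every closed class of market laws, we determine all attainable continuous profit guarantees and the exact minimax loss. Among fluctuating finite markets above the cap, a single policy earns the full-information profit precisely on the indecomposable laws. Any policy that succeeds on those laws loses at least as much on the others. For $L$ equally likely, equally spaced potentials above the cap, this loss vanishes if and only if $L$ is prime.

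## I. Introduction

A supplier in a supply chain (SC) would like its price to follow the market, but usually only the manufacturer observes the market. Dhiman, Maurya, Kavitha and Sinha [1] model this as a dynamic Stackelberg game and propose two punitive policies. The first compares the reports with the known mean of the market potential. The second compares them with the realized demands, which contain zero-mean noise.

A supplier that never observes the potential has no obvious way to learn its statistics, or to tell its fluctuations from the noise. This work asks how much the supplier has to know, and what it loses by knowing less. We keep the demand model and the slot-optimal selling price of [1], allow arbitrary history-dependent reports, and include a price cap (assumption **B**). The uncapped model is a special case. As the horizon grows, we obtain the following.

- One number suffices. If the supplier knows the second moment of the net potential, an explicit policy reproduces the full-information equilibrium (Theorem 1).
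- If it knows only a closed class of market laws, the attainable guarantees are determined by which members are convolution factors of which others (Theorem 2). The minimax loss has a closed form. Bounds on the potential alone suffice for truthful reports and 99.75% of the full-information profit.
- A single policy loses nothing on every indecomposable finite market. On each other fluctuating finite market, it has the least loss compatible with that property (Theorem 3).

Several strands of literature are related. Review strategies sustain forecast sharing in [2], and quotas sustain approximate truth-telling in [3]; both are built on known distributions. A calibration test needs no prior, but it accepts mean-preserving contractions of the truth [4]. The prior-free mechanisms of [5] observe the state after each slot, and their regret bound against a better-informed agent has a non-vanishing term. Here the state is never observed, and the upper and lower bounds match. Indecomposability and least-variance solutions appear in non-strategic deconvolution with unknown errors [6]. We are not aware of earlier work in which they characterize what incentives can achieve.

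Our policies borrow the idea of a residual claimant [7], the use of a running account to emulate a linear contract [8], and the estimation of a payment integral by random resampling [9]. One-way imitation constraints go back to [10]. A step in which an agent qualifies for a fee through checkable demand predictions also appears in [11].

## II. Model Description

**Demand and utilities:** In slot $t$ the manufacturer observes the potential $\Phi_t$ and reports $\widehat\Phi_t$. The supplier then quotes a price $Q_t$. With price sensitivity $\alpha$ and unit costs $C_s,C_m$, the net potential, net report and margin are

$$X_t=\Phi_t-\alpha(C_s+C_m),\qquad Y_t=\widehat\Phi_t-\alpha(C_s+C_m),\qquad W_t=\alpha(Q_t-C_s).$$

As in [1], the selling price $p$ maximizes $(\Phi_t-\alpha p)^+(p-Q_t-C_m)$. The supplier does not observe $p$. It observes the demand

$$D_t=d(X_t,W_t)+N_t,\qquad d(x,w):=(x-w)^+/2 .$$

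In units of $1/\alpha$, the expected slot utilities are $d(X_t,W_t)^2$ for the manufacturer and $W_t\,d(X_t,W_t)$ for the supplier. Write $U_M$ and $U_S$ for their expected averages over $T$ slots.

**Market and noise:** Fix $0<a<b$. Let $\mathcal P$ be the compact space of laws on $[a,b]$, with the Wasserstein-1 distance $\rho$. The $X_t$ are independent and identically distributed (IID) with law $\mu\in\mathcal P$, and reports lie in $[a,b]$. The $N_t$ are IID and independent of the potentials, with a bounded zero-mean law $\nu$.

Put $m=m(\mu):=E[X^2]$. Under full information, the equilibrium is $W_t=X_t/2$, with $U_S=m/8$ and $U_M=m/16$.

**Price cap:** We assume the following.

**B.** Margins lie in $[0,\bar w]$, where $3b/5\le\bar w<\infty$.

The cap may come from a contract or from an alternative source of raw material. When $\bar w\ge b$ it is no restriction, as in [1], and the supplier can close the market and observe pure noise. A lower cap also describes a supplier who trusts the additive noise model only at prices that keep the market open.

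**Stackelberg game:** For each $T$, the supplier commits to a possibly randomized rule that selects $W_t$ from $Y_t$ and its past observations. This family of rules is a *policy*. It may depend on $a,b,\bar w$, but not on $\nu$.

The manufacturer knows the policy and $(\mu,\nu)$. It chooses $Y_t$ from $X_t$ and the entire past, possibly at random. Let $U_M^*(\mu,\nu)$ be the supremum of $U_M$ over such strategies. A *response* is a strategy with $U_M\ge U_M^*-1/T$.

The *loss* of a policy at $\mu$ is

$$\mathcal L(\mu):=\sup\ \limsup_{T\to\infty}\,\big(m/8-U_S\big),$$

where the supremum is over noise laws and sequences of responses. The policy is *lossless* at $\mu$ if $\mathcal L(\mu)=0$. It is *truthful* at $\mu$ if $\frac1T\sum_tE(Y_t-X_t)^2\to0$ for all noise laws and responses.

## III. Misreporting Hidden in the Noise

The manufacturer's utility is convex in $X_t-W_t$, so it gains when prices fail to follow the market. Checking the mean demand for each report does not prevent this.

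For example, let $X$ be uniform on $\{40,50,60\}$ and let the manufacturer always report $50$. At margin $25$ the mean demand is $12.5$, exactly as predicted. The surcharge of the second policy in [1] therefore tends to zero for every penalty parameter, by the convergence of the demand averages in [1, Theorem 2(i)]. The manufacturer earns $E(X-25)^2/4=m/16+12.5$.

This contradicts [1, Theorem 2(iii)]. The revenue formula there conditions the mean demand on the report alone, whereas it must also be conditioned on the true potential.

Some concealment escapes every test. Write $\mu'\preceq\mu$ if either $\mu'=\mu$, or

$$\mu([\bar w,b])=1\quad\text{and}\quad \mu=\mu'*\zeta\ \text{ for a zero-mean law }\zeta .$$

In the second case $X=Y+Z$ with independent summands, and the manufacturer can report $Y$ while $Z$ looks like noise. The support of $\mu'$ lies in the convex hull of that of $\mu$, so $\preceq$ is a partial order. A law is *indecomposable* if it is not a point mass and is not a convolution of two laws that both have positive variance.

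**Lemma 1.** *The following hold for every policy and every $T$.*

*(i) Every strategy satisfies $m/8-U_S\ge\frac18\big(4\sqrt{U_M}-\sqrt m\big)^2$.*

*(ii) If $\mu'\preceq\mu$, then for each $\nu$ there is a noise law $\nu'$, independent of $T$, such that*

$$m(\mu)/4-U_M^*(\mu,\nu)\ \le\ m(\mu')/4-U_M^*(\mu',\nu').$$

All proofs are in the Appendix. A manufacturer supplied at cost would earn $m/4$, so we call $m/4-U_M$ its *burden*. Part (ii) says that the burden in a market cannot exceed the burden in any market it can imitate.

## IV. A Ledger Policy

We first show how to impose a prescribed burden $K$, called the *fee*. The proportional margin $W=c(K)X$, where

$$c(K):=1-\sqrt{1-4K/m},$$

gives

$$U_M=\frac m4-K,\qquad \frac m8-U_S=\frac18\Big(\sqrt{4m-16K}-\sqrt m\Big)^2. \tag{1}$$

This is equality in Lemma 1(i). Let $\mathcal E(c)$ denote the time average of

$$E\big[(Y_t-X_t)^2+(W_t-cX_t)^2\big].$$

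The utilities are Lipschitz in the margin, so (1) holds up to $o(1)$ whenever $\mathcal E(c(K))\to0$.

**Ledger policy:** For a horizon $n$ and a fee $K\in[0,b^2]$, set

$$\gamma=n^{-1/4},\qquad \lambda=n^{-1/8},\qquad M=n^{3/4},\qquad B_1=0.$$

Slot $t$ is *active* if $|B_t|\le M$. In an active slot put $c_t=\min\{(B_t/M)^+,\,3/5\}$. After receiving the report:

- with probability $1-\gamma$, quote $W_t=c_tY_t$ and set $G_t=0$;
- with probability $\gamma$, draw $W_t$ uniformly from $[0,c_tY_t]$ and set $G_t=c_tY_tD_t/\gamma$.

Then update the balance by

$$B_{t+1}=B_t+K-G_t+\lambda\,(2D_t+W_t-Y_t)^2. \tag{2}$$

In an inactive slot, quote $\bar w$ and leave the balance unchanged.

The credit $G_t$ is an unbiased estimate of the burden caused by the margin $c_tY_t$. Whatever the manufacturer saves through a lie is therefore collected later. The small last term of (2) then tips the choice towards the truth.

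Below, implied constants and thresholds for $n$ depend only on $a,b,\bar w$ and a bound $\beta$ on the noise.

**Theorem 1.** *Under* **B**, *the ledger policy satisfies the following for every $\mu\in\mathcal P$ and all large $n$.*

*(i) Every strategy has $U_M\le m/4-\min\{K,\,0.21m\}+O(n^{-1/4})$.*

*(ii) Suppose $K\le0.205m$. Then truthful reporting is within $O(n^{-1/4})$ of optimal and earns $m/4-K+O(n^{-1/8})$. Every strategy within $n^{-1/4}$ of optimal has $\mathcal E(c(K))=O(n^{-1/16})$.*

Thus a supplier that knows only $m$ can choose $K=3m/16$, for which $c(K)=1/2$. The resulting policy is truthful and lossless.

## V. Unknown Markets and an Audit

When $m$ is unknown, the fee has to be learned from the manufacturer. Suppose the supplier knows that $\mu$ lies in a nonempty closed set $\mathcal C\subseteq\mathcal P$. Fix a continuous function $F$ on $\mathcal P$ with $0\le F\le m/5$.

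For the law $P$ of a bounded triple $(Y,W,R)$, define

$$J(P):=|E R|+\int_{[-1,1]^3}\Big|Ee^{\mathrm i(u_1Y+u_2W+u_3R)}-Ee^{\mathrm i(u_1Y+u_2W)}\,Ee^{\mathrm iu_3R}\Big|\,du .$$

Characteristic functions of bounded vectors are analytic. Hence $J(P)=0$ exactly when $R$ has mean zero and is independent of $(Y,W)$. Superscripts will denote marginals.

**Audit policy:** In the first $k=\lceil\sqrt T\rceil$ slots, draw $W_t$ uniformly from $[0,\bar w]$ after the report. Record the residual

$$R_t=2D_t-(Y_t-W_t)^+.$$

Let $\widehat P$ be the empirical law of $(Y_t,W_t,R_t)_{t\le k}$, and define

$$S(P):=F(P^Y)+k^{1/4}\big[\rho(P^Y,\mathcal C)+J(P)\big]. \tag{3}$$

Run the ledger policy in the remaining $n=T-k$ slots. Its fee $K$ is $\min\{S(\widehat P),b^2\}$, rounded down to a multiple of $1/T$.

The manufacturer may conceal a summand during the audit to lower its fee. Once the fee is fixed, concealment no longer pays.

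**Theorem 2.** *Assume* **B**, *and let $\epsilon:\mathcal C\to[0,1]$ be continuous. There is a policy with $\mathcal L(\mu)\le\epsilon(\mu)^2m(\mu)/8$ for all $\mu\in\mathcal C$ if and only if*

$$m(\mu)\,\big(1-\epsilon(\mu)\big)\big(3+\epsilon(\mu)\big)\ \le\ m(\mu')\,\big(1+\epsilon(\mu')\big)\big(3-\epsilon(\mu')\big) \tag{4}$$

*for all $\mu'\preceq\mu$ in $\mathcal C$. In that case an audit policy achieves the guarantee and is truthful on $\mathcal C$. Both conclusions are uniform over $\mu\in\mathcal C$, responses, and noise laws with a common bound.*

**Corollary 1.** *Under* **B**, *for every nonempty closed $\mathcal C$,*

$$\min_{\text{policies}}\ \sup_{\mu\in\mathcal C}\mathcal L(\mu)=\frac9{32}\ \sup_{\mu,\mu'\in\mathcal C:\ \mu'\preceq\mu}\Big(\sqrt{m(\mu)}-\sqrt{m(\mu')}\Big)^2 .$$

*In particular, a policy lossless on $\mathcal C$ exists exactly when no two distinct members of $\mathcal C$ are comparable. For $\mathcal C=\mathcal P$, some truthful policy loses at most $1/400$ of the full-information profit at every $\mu$. If $\bar w\ge b$, some truthful policy is lossless on all of $\mathcal P$.*

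**Finite markets:** In [1] the potential takes finitely many values. Let $\mathcal P_f\subset\mathcal P$ consist of the finitely supported laws with at least two atoms. Now the supplier knows only that $\mu\in\mathcal P_f$; it does not know the number of atoms, their positions or their probabilities. This class is not closed. Define

$$m_*(\mu):=\min\{m(\mu'):\ \mu'\in\mathcal P_f,\ \mu'\preceq\mu\},$$

$$\ell_*(\mu):=\tfrac18\Big(\sqrt{4m(\mu)-3m_*(\mu)}-\sqrt{m(\mu)}\Big)^2 .$$

The proof below shows that the minimum is attained. Hence $\ell_*(\mu)=0$ exactly when $\mu$ is indecomposable or has an atom below $\bar w$.

**Theorem 3.** *Assume* **B**.

*(i) There is one policy, depending only on $a,b,\bar w$, that is truthful on $\mathcal P_f$ and satisfies*

$$U_S\to\frac m8-\ell_*(\mu),\qquad U_M\to\frac m{16}+\frac3{16}\big(m-m_*(\mu)\big)$$

*for every $\mu\in\mathcal P_f$, every noise law and every sequence of responses.*

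*(ii) Any policy that is lossless on the indecomposable laws in $\mathcal P_f$ has $\mathcal L\ge\ell_*$ throughout $\mathcal P_f$.*

*(iii) Finite support cannot be dropped: if $\bar w<b$, no policy is lossless on all indecomposable laws in $\mathcal P$.*

**Corollary 2.** *Let $\mu\in\mathcal P_f$.*

*(i) If the positive differences between its atoms are all distinct, then $\ell_*(\mu)=0$, whatever the probabilities.*

*(ii) Let $\mu$ be uniform on $L$ points of $[\bar w,b]$ with common spacing $h$, and let $p$ be the least prime factor of $L$. Then*

$$m-m_*(\mu)=h^2(L^2-p^2)/12 .$$

*In particular, $\ell_*(\mu)=0$ if and only if $L$ is prime.*

Thus, for almost every choice of finitely many potentials, the supplier needs no statistics at all. In an evenly spaced market, the manufacturer obtains its lowest fee by disclosing during the audit only the index of the potential modulo $p$.

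## VI. Numerical Illustration

Take $a=\bar w=60$ and $b=100$, with $L$ equally likely net potentials spaced by $4$ and centred at $80$. The table evaluates the limits of Theorem 3 from their formulas; no simulation is involved.

| $L$ | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| Supplier's loss at the best constant price | 5.83 | 8 | 10.5 | 13.33 | 16.5 | 20 |
| Supplier's loss $\ell_*$ | 0.079 | 0 | 0.273 | 0.390 | 0.685 | 0 |
| Manufacturer's gain over $m/16$ | 8 | 0 | 15 | 18 | 24 | 0 |

The manufacturer's gain is linear in the variance it can conceal, while the supplier's loss is of second order in it. The supplier obtains the truth by a small proportional discount, which is cheap because its profit is flat at the full-information price.

## VII. Conclusions

Within the model of Section II, the asymptotic cost of not knowing the market is determined by the convolution factors of the market law. An audit followed by a ledger attains every feasible continuous guarantee on a closed class, and it also makes the reports asymptotically truthful.

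We have not optimized the rates in Theorem 1. Theorems 2 and 3 use compactness and give no rate. A manufacturer that also distorts its selling price to influence later quotes is not covered.

## VIII. Appendix

Throughout, $\mathcal F_t$ denotes the full history up to and including $(X_t,Y_t)$.

### Proof of Lemma 1

**Part (i):** With $d_t=d(X_t,W_t)$ we have $W_td_t=X_td_t-2d_t^2$, also when $d_t=0$. The Cauchy–Schwarz inequality gives $U_S\le\sqrt{mU_M}-2U_M$, which rearranges to the claim.

**Part (ii):** We may assume $\mu=\mu'*\zeta$, with $\mu$ and $\mu'$ supported in $[\bar w,b]$. Let $\nu'$ be the law of $N+Z/2$, where $N\sim\nu$ and $Z\sim\zeta$ are independent.

Take any strategy for $(\mu',\nu')$. A manufacturer facing $(\mu,\nu)$ can draw $(X'_t,Z_t)$ from $\mu'\otimes\zeta$ conditioned on $X_t'+Z_t=X_t$, and apply that strategy to $X'_t$. Since $W_t\le\bar w$,

$$D_t=d(X'_t,W_t)+(N_t+Z_t/2).$$

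So the process $(X'_t,Y_t,W_t,D_t)$ has the same law as under $(\mu',\nu')$. Also, $Z_t$ is independent of $(X_t',W_t)$. Therefore

$$E\,d(X_t,W_t)^2=E\,d(X'_t,W_t)^2+E[Z^2]/4 .$$

Since $E[Z^2]=m(\mu)-m(\mu')$, taking the supremum over strategies completes the proof. ∎

### Proof of Theorem 1

Define

$$g(x,w):=\int_0^wd(x,s)\,ds=\frac{x^2}4-d(x,w)^2,\qquad \psi(c):=E\,g(X,cX)=\frac{c(2-c)m}4\quad(0\le c\le1).$$

By **B**, $\bar g:=E\,g(X,\bar w)\ge\psi(3/5)=0.21m$.

Let $I_t$ indicate that slot $t$ is active. Both $I_t$ and $B_t$ are determined before $X_t$ is drawn. Put

$$K'=K+4\lambda E[N^2],\qquad \theta=1-\frac1n\sum_tE I_t,\qquad \eta=\frac1n\sum_tE\big[I_t(X_t-Y_t)^2\big].$$

**Step 1: an accounting identity.** In an active slot, $E[G_t\mid\mathcal F_t]=g(X_t,c_tY_t)$ and $2D_t+W_t=\max\{X_t,W_t\}+2N_t$. Thus the increment $\xi_t=B_{t+1}-B_t$ satisfies

$$E[\xi_t\mid\mathcal F_t]=K'-g(X_t,c_tY_t)+\lambda v_t, \tag{5}$$

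where $v_t=E[(\max\{X_t,W_t\}-Y_t)^2\mid\mathcal F_t]$. Moreover, $|\xi_t|=O(1/\gamma)$ and $E[\xi_t^2\mid\mathcal F_t]=O(1/\gamma)$.

If $W_t>X_t$, then $W_t\le3Y_t/5$ gives $\frac25(Y_t-X_t)\le Y_t-W_t\le Y_t-X_t$. Hence in every active slot

$$\tfrac4{25}(X_t-Y_t)^2\le v_t\le(X_t-Y_t)^2,$$

and $\bar v:=\frac1n\sum_tE[I_tv_t]$ lies in $[4\eta/25,\ \eta]$.

The burden equals

$$\frac1n\sum_tE\,g(X_t,W_t)=\theta\bar g+\frac1n\sum_tE\big[I_t\,g(X_t,c_tY_t)\big]+O(\gamma).$$

Sum (5) over the active slots and use $|B_{n+1}|\le M+O(1/\gamma)=O(n\gamma)$. This gives

$$m/4-U_M=(1-\theta)K'+\theta\bar g+\lambda\bar v+O(\gamma). \tag{6}$$

Part (i) follows.

**Step 2: truthful play.** Now let $K\le0.205m$, so that $K'\le0.208m$ for large $n$. Under truthful reporting, the drift of the balance in an active slot, given the preceding slots, is $K'-\psi(c_t)$. This is nonnegative when $B_t<0$ and nonpositive when $B_t>3M/5$.

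The function $f(B)=\operatorname{dist}(B,[0,3M/5])^2$ satisfies $f(B+\xi)\le f(B)+f'(B)\xi+\xi^2$. Therefore $Ef(B_{n+1})=O(n/\gamma)$. If any slot is inactive, then $f(B_{n+1})\ge(2M/5)^2$. Hence

$$\theta=O\big(n/(\gamma M^2)\big)=O(\gamma).$$

By (6), truthful reporting has burden $K'+O(\gamma)$.

Since $\bar g-K'\ge0.002a^2$, (6) also shows that no strategy does better by more than $O(\gamma)$. Further, every strategy within $\gamma$ of optimal has

$$\theta=O(\gamma),\qquad \eta=O(\gamma/\lambda)=O(\lambda). \tag{7}$$

**Step 3: prices.** Consider such a strategy. Let $c^*=c(K')\in[0,3/5]$, so that $\psi(c^*)=K'$, and let $z_t=B_t/M-c^*$. In active slots $|z_t|\le2$. Since $\psi'\ge m/5$ on $[0,3/5]$,

$$z_t\big(\psi(c_t)-\psi(c^*)\big)\ge\tfrac m5(c_t-c^*)^2 .$$

The right side of (5) differs from $K'-g(X_t,c_tX_t)$ by $O(|X_t-Y_t|)$. Expanding $z_{t+1}^2$ and summing over $t$ gives

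$$0\le Ez_{n+1}^2\le1-\frac{2m}{5M}\sum_tE\big[I_t(c_t-c^*)^2\big]+O\Big(\frac{n\sqrt\eta}M+\frac n{\gamma M^2}\Big).$$

So $\frac1n\sum_tE[I_t(c_t-c^*)^2]=O(\gamma+\sqrt\eta)$, and consequently $\mathcal E(c^*)=O(\theta+\gamma+\sqrt\eta)$. Part (ii) follows from (7) and $|c^*-c(K)|=O(\lambda)$. ∎

### Two lemmas on the audit

Let $\kappa$ be a law on $[a,b]^2$. Draw $(X,Y)\sim\kappa$, $W$ uniform on $[0,\bar w]$ and $N\sim\nu$, independently. Put

$$\Delta_w=(X-w)^+-(Y-w)^+,$$

and let $P_\kappa$ be the law of $(Y,W,\Delta_W+2N)$.

For a fixed noise bound, $J(P_\kappa)$ is jointly continuous in $(\kappa,\nu)$. It is also Lipschitz in $\kappa$ for the Wasserstein-1 distance, because its integrands are uniformly Lipschitz in $(x,y)$.

**Lemma 2.** *For every noise law, $\mu'\preceq\mu$ if and only if some $\kappa$ has $\kappa^X=\mu$, $\kappa^Y=\mu'$ and $J(P_\kappa)=0$.*

*Proof.* If $\mu'\preceq\mu$, take $X=Y+Z$ with independent summands, where $Z=0$ if $\mu'=\mu$. The residual is $Z+2N$, so $J=0$.

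Conversely, suppose $J(P_\kappa)=0$. The characteristic function of $2N$ is nonzero near the origin, so we can cancel it there. By analyticity, $\Delta_W$ is independent of $(Y,W)$. Its law $\zeta$ has mean zero.

It follows that $(Y,\Delta_w)$ has law $\mu'\otimes\zeta$ for almost every $w$. By continuity this holds for every $w\in[0,\bar w]$. At $w=0$ it says that $Z:=X-Y$ is independent of $Y$ and has law $\zeta$.

At $w=\bar w$ we have $|\Delta_{\bar w}|\le|Z|$, and the two sides have the same law. They are therefore equal almost surely. On $\{Z\ne0\}$ this forces $X,Y\ge\bar w$, so independence gives

$$\mathbb P(Y<\bar w)\,\mathbb P(Z\ne0)=0.$$

Thus either $Z=0$ almost surely, or $Y\ge\bar w$ almost surely and hence also $X\ge\bar w$. In both cases $\mu'\preceq\mu$. ∎

For $\mu\in\mathcal C$ define

$$S_T^*:=\min\{S(P_\kappa):\ \kappa^X=\mu\}.$$

The minimum exists by compactness. Taking $Y=X$ shows that $S_T^*\le F(\mu)\le m/5$.

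**Lemma 3.** *Fix $F$ and a noise bound. Under the audit policy, $\mathcal E(c(S_T^*))\to0$ uniformly over closed $\mathcal C$, laws $\mu\in\mathcal C$, noise laws and responses.*

*Proof.* **Step 1: the fee cannot be much below $S_T^*$.** For any strategy, let $\widehat\kappa$ be the empirical law of $(X_t,Y_t)_{t\le k}$. For bounded $f$, the difference $\int f\,d\widehat P-\int f\,dP_{\widehat\kappa}$ is the average of the martingale differences

$$f(Y_t,W_t,R_t)-E\big[f(Y_t,W_t,R_t)\mid\mathcal F_t\big].$$

Applying this to each integrand of $J$ gives $E|J(\widehat P)-J(P_{\widehat\kappa})|=O(k^{-1/2})$.

Also $E\rho(\widehat\kappa^X,\mu)\le(b-a)k^{-1/2}$, since $\rho$ is the $L^1$ distance between distribution functions. Transport the first coordinate of $\widehat\kappa$ optimally to $\mu$, keeping the second fixed. The result is admissible in the definition of $S_T^*$, and only the term $J$ in (3) changes. Hence

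$$E(S_T^*-K)^+=O(k^{-1/4}). \tag{8}$$

**Step 2: this fee is attainable.** Let the manufacturer generate IID audit pairs from a minimizer $\kappa$. Then

$$E|J(\widehat P)-J(P_\kappa)|+E\rho(\widehat P^Y,\kappa^Y)=O(k^{-1/2}).$$

Since $F$ is bounded and uniformly continuous, $E|K-S_T^*|\to0$. The audit occupies a vanishing fraction of the slots, so Theorem 1(ii) gives $U_M^*\ge m/4-S_T^*-o(1)$.

**Step 3: responses.** By Step 2 and Theorem 1(i), every response has

$$E\min\{K,\,0.21m\}\le S_T^*+o(1).$$

Together with (8) and $S_T^*\le0.2m$, this gives $K-S_T^*\to0$ in probability.

Given the audit history, the continuation is a strategy in the ledger game. Let $\delta\ge0$ be its per-slot shortfall from the optimum. The fee takes finitely many values, and for each the manufacturer could substitute an arbitrarily nearly optimal continuation. A response therefore has $nE\delta\le1$.

So, with probability tending to one, $\delta\le n^{-1/4}$ and $K\le0.205m$. Apply Theorem 1(ii) conditionally on the audit. All the estimates are uniform as claimed. ∎

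### Proof of Theorem 2

**Necessity:** Suppose the guarantee holds. By Lemma 1(i), for every noise law, all limit points of $m/4-U_M^*$ lie in the interval

$$\Big[\tfrac m{16}(1-\epsilon)(3+\epsilon),\ \ \tfrac m{16}(1+\epsilon)(3-\epsilon)\Big]. \tag{9}$$

Lemma 1(ii) now gives (4).

**Sufficiency:** We first note that

$$\mu'\preceq\mu\quad\Longrightarrow\quad m(\mu)\le\tfrac{16}{15}\,m(\mu'). \tag{10}$$

Indeed, if $\mu'\ne\mu$, then $(X-3b/5)(b-X)\ge0$ under $\mu$. With $\bar x$ the common mean of the two laws,

$$m(\mu)\le\tfrac85b\bar x-\tfrac35b^2=\tfrac{16}{15}\bar x^2-\tfrac1{15}(4\bar x-3b)^2\le\tfrac{16}{15}m(\mu').$$

Extend $\epsilon$ to a continuous map $\mathcal P\to[0,1]$. Use the audit policy with

$$F=m\cdot\min\big\{(1+\epsilon)(3-\epsilon)/16,\ 1/5\big\}.$$

For $\mu'\preceq\mu$ in $\mathcal C$, the value $F(\mu')$ is at least the left endpoint of (9) at $\mu$. If the first term attains the minimum, this is (4). Otherwise (10) gives $F(\mu')=m(\mu')/5\ge3m(\mu)/16$.

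Take any sequences of horizons $T\to\infty$, laws $\mu_T\in\mathcal C$, uniformly bounded noise laws $\nu_T$ and responses. Let $\kappa_T$ attain $S_T^*$. Along a subsequence,

$$(\mu_T,\nu_T,\kappa_T,S_T^*)\to(\mu,\nu,\kappa,K_\infty).$$

Since $S_T^*$ is bounded, the bracket in (3) tends to zero. Thus $\kappa^Y\in\mathcal C$, and $\kappa^Y\preceq\mu$ by Lemma 2. Moreover, $F(\kappa^Y)\le K_\infty\le F(\mu)$, so $K_\infty$ lies in (9).

By Lemma 3 and (1), the mean-square misreport vanishes and the limiting loss is at most $\epsilon(\mu)^2m(\mu)/8$. The sequences were arbitrary, which also proves uniformity. ∎

### Proof of Corollary 1

The loss never exceeds $m/8$. Hence the guarantee $\mathcal L\le z^2/8$ corresponds to $\epsilon=\min\{1,z/\sqrt m\}$.

For distinct comparable laws, both values of $\sqrt m$ lie in $[3b/5,b]$. For $0\le z\le3b/5$, condition (4) therefore reduces to

$$z\ge\tfrac32\Big(\sqrt{m(\mu)}-\sqrt{m(\mu')}\Big).$$

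The right side is at most $3b/5$, so this identifies the least feasible $z$ and proves the formula. Distinct comparable laws have different second moments, which gives the criterion for zero loss.

The constant $\epsilon=1/20$ satisfies (4) on $\mathcal P$, by (10) and $\frac{16}{15}(0.95)(3.05)<(1.05)(2.95)$. If $\bar w\ge b$, then $\preceq$ is equality and $\epsilon=0$ satisfies (4). ∎

### Proof of Theorem 3

Let $\mathcal C_j$ consist of the laws in $\mathcal P_f$ whose atoms are at least $1/j$ apart and whose two extreme atoms each have mass at least $1/j$. These sets are compact and increase to $\mathcal P_f$. We consider only indices for which they are nonempty.

We will use the implication

$$\mu\in\mathcal C_i,\quad \mu'\in\mathcal P_f,\quad \mu'\preceq\mu\quad\Longrightarrow\quad\mu'\in\mathcal C_i. \tag{11}$$

It holds because a translate of the support of $\mu'$ lies in that of $\mu$, and the masses of extreme atoms multiply under convolution. By (11), Lemma 2 and compactness, $m_*(\mu)$ is attained.

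**Part (i):** For each $j$ there is a $\delta_j>0$ with the following property. Whenever $i\le j$, $\kappa^X\in\mathcal C_i$ and the noise is bounded by $j$,

$$\rho(\kappa^Y,\mathcal C_j)+J(P_\kappa)\le\delta_j\quad\Longrightarrow\quad\rho(\kappa^Y,\mathcal C_i)\le1/j. \tag{12}$$

Otherwise, compactness and Lemma 2 would give $\kappa^X\in\mathcal C_i$ and $\kappa^Y\in\mathcal C_j\setminus\mathcal C_i$ with $\kappa^Y\preceq\kappa^X$. This contradicts (11).

Choose $j(T)\to\infty$ so slowly that $k^{1/4}\delta_{j(T)}\ge b^2$ for large $T$. At horizon $T$, use the audit policy with class $\mathcal C_{j(T)}$ and $F=3m/16$.

Fix $\mu\in\mathcal C_i$ and a noise law. For large $T$, Lemma 2 and (11) give $S_T^*\le3m_*(\mu)/16$. For a minimizer $\kappa_T$, the bracket in (3) is thus at most $b^2k^{-1/4}\le\delta_{j(T)}$.

By (12) and Lemma 2, every limit point $\kappa$ of these minimizers has $\kappa^Y\in\mathcal C_i$ and $\kappa^Y\preceq\mu$. Hence $m(\kappa^Y)\ge m_*(\mu)$, and so $S_T^*\to3m_*(\mu)/16$. Lemma 3 and (1) complete the proof.

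**Part (ii):** We may assume $m_*(\mu)<m(\mu)$. A law $\mu'$ attaining $m_*(\mu)$ is supported in $[\bar w,b]$, and it is indecomposable by transitivity of $\preceq$.

The policy is lossless at $\mu'$. By Lemma 1(i), the burden there tends to $3m_*(\mu)/16$ under every noise law. Lemma 1(ii) then gives

$$\liminf_T U_M^*(\mu,\nu)\ge\frac m4-\frac{3m_*(\mu)}{16}\ge\frac m{16}.$$

Applying Lemma 1(i) at $\mu$ yields $\mathcal L(\mu)\ge\ell_*(\mu)$.

**Part (iii):** Let $\mathcal P'$ be the compact space of laws on $I=[\max\{a,\bar w\},b]$. Its indecomposable laws form a dense $G_\delta$ (compare [13]). Indeed, the point masses form a closed set, as do the convolutions of two laws with variances at least $1/j$. Laws with finitely many atoms and distinct differences are dense, and they are indecomposable by the proof of Corollary 2(i) below.

Fix a policy, let $\nu$ be uniform on $[-1,1]$, and put $K_T(\mu)=m(\mu)/4-U_M^*(\mu,\nu)$. This function is continuous in $\mu$. To see this, let a manufacturer facing $\mu$ imitate one facing $\tilde\mu$ through an optimal coupling. Shifting $\nu$ by $s$ changes it by at most $|s|/2$ in total variation. The two values therefore differ by $O(T\rho(\mu,\tilde\mu))$.

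Suppose the policy is lossless on all indecomposable laws, so that $K_T\to3m/16$ on them. Choose $v>0$ below the largest variance in $\mathcal P'$. The closed sets

$$A_j=\big\{\mu\in\mathcal P':\ K_T(\mu)\ge\tfrac3{16}\big(m(\mu)-v\big)\text{ for all }T\ge j\big\}$$

cover a dense $G_\delta$. By Baire's theorem, some $A_j$ has an interior point $\mu$ whose variance exceeds $v$ and whose support lies in the interior of $I$.

Let $\tilde\mu$ be the convolution of $\mu$ with the uniform law on $\{-h,h\}$. For small $h>0$ it belongs to $A_j$. Let $\bar x$ be the mean of $\mu$. The uniform law $\mu'$ on $\{\bar x-h,\bar x+h\}$ is indecomposable, and $\mu'\preceq\tilde\mu$. Lemma 1 gives

$$\limsup_TK_T(\tilde\mu)\le\tfrac3{16}m(\mu')=\tfrac3{16}\big(m(\tilde\mu)-\operatorname{Var}\mu\big)<\tfrac3{16}\big(m(\tilde\mu)-v\big).$$

This contradicts $\tilde\mu\in A_j$. ∎

### Proof of Corollary 2

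**Part (i):** Suppose the two factors of $\mu$ have atoms $y<y'$ and $z<z'$. Then $(y+z,\,y'+z)$ and $(y+z',\,y'+z')$ are different pairs of atoms of $\mu$ with the same difference. So a law with distinct differences is indecomposable.

**Part (ii):** We use the theorem of Krasner and Ranulac [12]: if $1+s+\dots+s^{L-1}$ is a product of two monic real polynomials with nonnegative coefficients, then all their coefficients are $0$ or $1$.

Rescale to $h=1$, and translate $\mu$ and its two factors so that each has least atom $0$. All three are then supported on integers, and the theorem applies to their generating polynomials, normalized to be monic. A factor that is not a point mass is therefore uniform on a set of $r\ge2$ integers. Evaluating at $s=1$ shows that $r$ divides $L$.

The variance of such a factor is at least that of the uniform law on $r$ consecutive integers, namely $(r^2-1)/12\ge(p^2-1)/12$. Equality is attained, since the remainder and the quotient on division by $p$ of a uniform element of $\{0,\dots,L-1\}$ are independent. Subtracting from $\operatorname{Var}\mu=(L^2-1)/12$ gives the claim. ∎
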